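# Local Algorithms Solve Semidefinite Relaxations on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On sparse Erdős–Rényi graphs, local algorithms are known to reach 8/9 of the optimum of the semidefinite relaxation of minimum bisection. We show that, for every average degree, they come arbitrarily close to the optimum. In particular, the normalized optimal value converges, and a graph neural network of constant depth and width with random node features computes a near-optimal solution. The same holds for the relaxation of maximum cut. We also prove convergence and local optimality for the basic semidefinite relaxation of every random Boolean constraint satisfaction problem.

## 1 Introduction

Semidefinite programs (SDPs) are a standard tool for community detection and combinatorial optimization, and graph neural networks (GNNs) are increasingly trained to solve them. The available guarantees are expensive. They use a polynomial number of layers [22] or higher-order architectures [6, 19]. A message-passing GNN of constant depth is much cheaper, but it is a *local algorithm*: each vertex sees only a neighborhood of bounded radius. This paper determines what such algorithms achieve on sparse random inputs.

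The central example is the relaxation of minimum bisection. Let $A$ be the adjacency matrix of $G(n,d/n)$, let $J$ be the all-ones matrix, and consider

$$\max_{X\in\mathcal E_n}\ \frac1n\Big\langle A-\frac dnJ,\,X\Big\rangle,\qquad \mathcal E_n:=\{X\succeq0: X_{ii}=1\text{ for all }i\}.\tag{1}$$

Montanari and Sen [16] showed that this value is $2\sqrt d+o(\sqrt d)$ for large $d$. Javanmard, Montanari and Ricci-Tersenghi [13] studied the program by the non-rigorous cavity method. Fan and Montanari [9] asked how well local algorithms solve it at a fixed degree $d>1$. They proved the upper bound $2\sqrt d\,(1-\frac1{2d})$ and gave a local algorithm of value $2\sqrt d\,(1-\frac1{d+1})$, which guarantees a ratio of at least $8/9$. A second algorithm of theirs, based on harmonic measure, is numerically close to the optimum. To our knowledge, it has remained open whether the gap can be closed.

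Exact answers are known for regular models. On random regular graphs, Gaussian waves [7] match the bound given by Friedman's theorem [11]. The SDP value is also known for families of two-variable constraint problems built from random lifts [15, 18], where sharp eigenvalue bounds such as [3] apply. In an Erdős–Rényi graph, however, the dual variables must adapt to the random neighborhood of each vertex. The dual matrix then has dependent entries that are not known explicitly.

We close the gap without computing these variables. Convex duality on the limiting tree gives a dual solution whose cost is the best local value. Two facts transfer it to the finite graph. First, the dual matrix has only $O(1)$ eigenvalues below any fixed negative number. Second, the eigenvectors of a regularized primal solution with eigenvalues of order $n$ are close to local functions.

Section 2 fixes the model, and Section 3 shows that convergence to a tree is not enough by itself. Section 4 proves the main result, Theorem 4.7. Section 5 applies it to cuts, GNNs and constraint satisfaction, and Section 6 lists the remaining questions.

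## 2 Preliminaries

We use one model for graphs, block models and random constraint satisfaction problems. Implicit constants never depend on $n$.

### 2.1 Sparse Random Graphs

**Definition 2.1.** Fix $k\ge2$, $b\ge1$ and a finite set of colors. For large $n$ divisible by $b$, split $[n]$ into $b$ equal blocks, and call the block of a vertex its *label*. A *potential edge* is a color together with $k$ distinct vertices, which are either always ordered or always unordered. The random graph $G_n$ contains each potential edge $e$ independently with probability $p_e=w_en^{1-k}$. The *rate* $w_e\ge0$ depends only on the color of $e$ and the labels of its vertices.

The graph $G(n,d/n)$ is the unordered case with $k=2$, one label and one color. We say "graph" and "tree" also for $k>2$. A connected graph with $v$ vertices and $m$ edges satisfies $(k-1)m\ge v-1$, with equality exactly for trees. The *ball* $B_r(u)$ is the rooted graph induced on the vertices within distance $r$ of $u$. Its *type* is its isomorphism class.

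Let $(T,o)$ be the multitype Poisson Galton–Watson tree that is the local limit of $G_n$. We use the following standard facts (see [1, 12]).

* **(F1)** The empirical distribution of the types of the balls $B_r(u)$ converges in probability, in total variation, to the law of $B_r(o)$. Averages of bounded functions of balls also converge when the vertices carry i.i.d. marks.
* **(F2)** All moments of $|B_r(u)|$ are bounded. The number of embeddings of a fixed forest with $m$ components, divided by $n^m$, converges to a constant in every $L^p$ with $p<\infty$.
* **(F3)** *Mass transport:* $\mathbb E\sum_v\phi(T,o,v)=\mathbb E\sum_v\phi(T,v,o)$ for every nonnegative isomorphism-invariant $\phi$.

### 2.2 Local Programs and Local Algorithms

**Definition 2.2.** A *local function* is a bounded function of the type of $B_r(u)$, for some $r$. A *local matrix* is a rule that gives every graph a symmetric matrix $M$ with two properties:

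* For some $r$, the entry $M_{uv}$ depends only on the isomorphism class of the graph induced on $B_r(u)\cup B_r(v)$, with $u$ and $v$ marked.
* The diagonal is bounded, and for $u\ne v$, $|M_{uv}|$ is at most a constant times the number of edges containing both $u$ and $v$.

A vertex is *$(r,s)$-small* if all vertices within distance $r$ of it have degree at most $s$. A local matrix is *tame* if it arises from a local matrix of radius $r$ by zeroing the rows and columns of all vertices that are not $(r,s)$-small.

Tame matrices have bounded absolute row sums. A rule that is specified only on trees takes a default value on all other balls.

**Definition 2.3.** A *local program* consists of a local matrix $C$ with zero diagonal and a bounded symmetric function $\Gamma$ of two types of balls of a fixed radius. Write $\Gamma_{uv}$ for its value on the balls of $u$ and $v$, and put

$$F_n(X):=\frac1n\Big\langle C+\frac1n\Gamma,\,X\Big\rangle,\qquad \operatorname{opt}_n:=\max_{X\in\mathcal E_n}F_n(X).$$

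Program (1) has $C=A$ and $\Gamma\equiv-d$.

**Definition 2.4.** Give the vertices independent uniform seeds in $[0,1]$. A *local algorithm* $\xi$ of radius $r$ and dimension $m$ assigns to each vertex $u$ a unit vector $\xi_u\in\mathbb R^m$, as a measurable isomorphism-invariant function of $B_r(u)$ and its seeds. Its *value* is

$$\operatorname{val}(\xi):=\mathbb E\sum_vC_{ov}\langle\xi_o,\xi_v\rangle+\mathbb E\,\Gamma_{oo'}\langle\xi_o,\xi_{o'}\rangle,$$

where $o'$ is the root of an independent copy of the seeded tree. Let $\Lambda:=\sup_\xi\operatorname{val}(\xi)$.

The Gram matrix of the output on $G_n$ lies in $\mathcal E_n$. By (F1) and (F2), its objective converges in probability to $\operatorname{val}(\xi)$. Hence, for every $\varepsilon>0$,

$$\mathbb P(\operatorname{opt}_n\ge\Lambda-\varepsilon)\to1.\tag{2}$$

Our algorithms output the SDP vectors directly. In [9], each vertex instead outputs a scalar, and $X$ is the matrix of second moments. The scalars $\langle g,\xi_u\rangle$ have that form if the vertices share one standard Gaussian vector $g$. We do not claim optimality for scalar outputs without shared randomness.

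## 3 Limitations of Local Convergence

One might hope that $\operatorname{opt}_n$ is asymptotically determined by the local limit. This is false, so a proof must use more of the randomness of $G_n$.

**Proposition 3.1.** *For large $d$, there are two sequences of unlabeled random graphs with the same local limit whose values of $\max_{X\in\mathcal E_n}\frac1n\langle-A,X\rangle$ are $d+o(1)$ and at most $3\sqrt d$, respectively, with high probability.*

*Proof.* Take a random bipartite graph with equal sides and edge probability $2d/n$. Its bipartition gives the value $d+o(1)$, which is the largest possible. Without labels, it has the same local limit as $G(n,d/n)$. For the latter, $\langle-A,X\rangle\le\langle\frac dnJ-A,X\rangle\le(2\sqrt d+o(\sqrt d))n$ for all $X\in\mathcal E_n$ with high probability [16]. ∎

## 4 The Optimality of Local Algorithms

Until Theorem 4.7, we assume that $C$ is tame. Let $L$ be a bound on its absolute row sums plus $\sup|\Gamma|$.

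### 4.1 A Dual Solution on the Tree

**Definition 4.1.** A *certificate* is a bounded measurable function $y$ of rooted trees, written $y_v=y(T,v)$, with the following properties.

* **(C1)** Almost surely, all finite principal submatrices of $\operatorname{diag}(y)-C$ on $T$ are positive semidefinite.
* **(C2)** Every local function $f$ satisfies $\mathbb E\,y_of_o^2\ge\mathbb E\sum_vC_{ov}f_of_v+\mathbb E\,\Gamma_{oo'}f_of_{o'}$.

For bounded $y$, let $y^{(m)}:=\mathbb E[y\mid B_m(o)]$. These functions are local. By martingale convergence and (F3), almost surely $y^{(m)}_v\to y_v$ at every vertex.

**Lemma 4.2.** *There is a certificate with $\mathbb E\,y_o\le\Lambda$.*

*Proof.* Consider pairs $(K,f)$ of the following kind. The function $f$ is local and has values in some $\mathbb R^m$. For some $r$, the rule $K$ assigns to each vertex $j$ a positive semidefinite matrix $K_j$ that is supported on $B_r(j)$ and determined equivariantly by this ball, with $\mathbb E\operatorname{tr}K_o<\infty$. Put

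$$X_{uv}:=\sum_jK_j(u,v)+\langle f_u,f_v\rangle,\qquad a_u:=X_{uu},$$
$$V(K,f):=\mathbb E\sum_vC_{ov}X_{ov}+\mathbb E\,\Gamma_{oo'}\langle f_o,f_{o'}\rangle.$$

By (F3), $a_o$ is integrable. We can add the rules $K$ and concatenate the functions $f$, so the pairs $(a,V)$ form a convex cone $\mathcal K$.

*Unit diagonal.* Suppose that $a\equiv1$. Each vertex $j$ orders its ball by the seeds and draws independent centered Gaussian vectors $g_j^1,\dots,g_j^N$ with covariance $K_j$. Vertex $u$ outputs the normalization of

$$\Big(f_u,\ N^{-1/2}\sum_jg_j^1(u),\ \dots,\ N^{-1/2}\sum_jg_j^N(u)\Big).$$

As $N\to\infty$, the inner products converge to $X_{uv}$ within a tree and to $\langle f_o,f_{o'}\rangle$ between independent trees. Hence $V\le\Lambda$.

*General diagonal.* Put $t_u:=\max(a_u,1)^{-1/2}$. Replace $K_j(u,v)$ by $t_ut_vK_j(u,v)$ and $f_u$ by $t_uf_u$. Then increase $K_j(j,j)$ until the diagonal is $1$, which does not affect $V$. Since $|X_{uv}|\le(t_ut_v)^{-1}$, an off-diagonal entry changes by at most

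$$(t_ut_v)^{-1}-1\le\tfrac12\big((a_u-1)_++(a_v-1)_+\big).$$

The same bound holds for $\langle f_o,f_{o'}\rangle$. By (F3) and the previous case, every $(a,V)\in\mathcal K$ satisfies

$$\min_{0\le y\le L}\big[V+\mathbb E\,y_o(1-a_o)\big]=V-L\,\mathbb E(a_o-1)_+\le\Lambda .$$

*Minimax.* The bracket is affine in each argument. It is weak\* continuous in $y$, and $y$ ranges over a weak\* compact convex set. By the minimax theorem [8], a single $y$ makes the bracket at most $\Lambda$ on all of $\mathcal K$. As $\mathcal K$ is a cone, this means that

$$\mathbb E\,y_o\le\Lambda\qquad\text{and}\qquad V\le\mathbb E\,y_oa_o\ \text{ on }\mathcal K.$$

Taking $K=0$ gives (C2). Taking $f=0$ and applying (F3) gives $\mathbb E\langle K_o,\operatorname{diag}(y)-C\rangle\ge0$. Fix $r$ and $s$. Let $K_o$ be the negative part of the restriction of $\operatorname{diag}(y^{(m)})-C$ to $B_r(o)$ if $|B_r(o)|\le s$, and zero otherwise. Letting $m\to\infty$ shows that the corresponding negative part for $y$ has expected squared Frobenius norm zero. Since $r$ and $s$ are arbitrary, (C1) follows. ∎

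A certificate may depend on the whole infinite tree. We now make it local while keeping exact positivity, using the layering technique of Baker [2].

**Lemma 4.3.** *For every certificate $y$ and every $\varepsilon>0$, there are a local function $y'$ and a tame matrix $M$ such that $M\succeq0$ on $T$ almost surely and*

$$\mathbb E|y_o-y'_o|\le\varepsilon,\qquad\mathbb E\sum_v\big|M_{ov}-(\operatorname{diag}(y')-C)_{ov}\big|\le\varepsilon.$$

*Proof.* Fix $\eta>0$ and an integer $\ell\ge1/\eta$, and let $y':=y^{(m)}$. Say that $u$ *passes* if the restriction of $\operatorname{diag}(y'+\eta)-C$ to $B_{2\ell}(u)$ is positive semidefinite. By (C1), we can choose $m$ such that $\mathbb E|y_o-y'_o|\le\eta$ and $o$ passes with probability at least $1-\eta$.

Choose $R$ such that $B_R(u)$ determines this restricted matrix. Then choose $s$ such that $o$ is $(R,s)$-small with probability at least $1-\eta$. Call a vertex *good* if it passes and is $(R,s)$-small. Define

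$$M:=\operatorname{diag}(y'+\eta)-(1-1/\ell)\,C$$

on the good vertices, with all other rows and columns zero. This matrix is tame. By (F3), the second error in the statement is at most $\eta+L\eta+2\eta(\|y\|_\infty+2L)$. Both errors are thus at most $\varepsilon$ for small $\eta$.

For $t\in\{0,\dots,\ell-1\}$, delete the edges of $T$ whose vertex nearest to the root has depth $t$ modulo $\ell$. The remaining components have diameter less than $2\ell$. Let $M_t$ be the block-diagonal matrix whose blocks are the restrictions of $\operatorname{diag}(y'+\eta)-C$ to the good vertices of each component. Each block lies within $B_{2\ell}(u)$ for a good $u$, so $M_t\succeq0$. Two adjacent vertices are separated for exactly one $t$. Therefore $M=\frac1\ell\sum_tM_t\succeq0$. ∎

### 4.2 Negative Eigenvalues on the Finite Graph

The matrix $M$ need not be positive semidefinite on $G_n$. Local convergence shows only that $o(n)$ of its eigenvalues lie below $-\varepsilon$. We improve this to $O(1)$ with the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [5]. Our expected traces are not rational in $1/n$, so we first approximate them by polynomials, as is done in [14].

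**Lemma 4.4.** *Let $M$ be tame and almost surely positive semidefinite on $T$. For every $\varepsilon>0$, the expected number of eigenvalues of $M$ on $G_n$ below $-\varepsilon$ is bounded in $n$.*

*Proof.* Let $(r,s)$ be the parameters of $M$, and let $\mu>\varepsilon$ bound its norm on all graphs. For $q\ge1$, let $h_q$ be the Chebyshev polynomial of degree $q$, rescaled to $[-\mu,\mu]$. Put

$$\psi(1/n):=\tfrac1n\mathbb E\operatorname{tr}h_q(M),\qquad\psi(0):=\mathbb E\,h_q(M)_{oo},$$

evaluated on $G_n$ and on $T$, respectively. These numbers lie in $[-1,1]$, and $\psi(1/n)\to\psi(0)$ by (F1). We claim that

$$|\psi(1/n)-\psi(0)|=O(q^{4k}/n).\tag{3}$$

All implicit constants in this proof are also independent of $q$.

*Step 1: analytic extension.* For $1\le p\le q$, expand $\operatorname{tr}M^p$ as a sum over closed walks, in which a step may stay in place. Only walks through $(r,s)$-small vertices contribute. Let $H$ be the graph induced on the vertices within distance $r+1$ of such a walk, with the walk marked. It is connected and has $v=O(q)$ vertices. It determines the product $\operatorname{wt}(H)$ of the entries of $M$ along the walk.

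Number the vertices of $H$ by $[v]$. There are $\exp O(q^k)$ numbered patterns, and each walk is counted $v!$ times. A label-preserving injection $[v]\to[n]$ realizes $H$ exactly when:

* the edges of $H$ are present;
* every other potential edge that lies inside the image, or contains a vertex at $H$-distance at most $r$ from the walk, is absent.

The number $N_w(n)$ of excluded edges of rate $w$ is a polynomial in $n$ of degree at most $k-1$, with coefficients $O(q^k)$. Write $x=1/n$, and let $H$ have $v_i$ vertices of label $i$. Its contribution to $\frac1n\mathbb E\operatorname{tr}M^p$ is

$$\frac{\operatorname{wt}(H)}{v!}\;x^{(k-1)|E(H)|-v+1}\prod_{i=1}^b\prod_{0\le j<v_i}\Big(\frac1b-jx\Big)\prod_{e\in H}w_e\;\prod_w\big(1-wx^{k-1}\big)^{N_w(1/x)} .$$

The exponent of $x$ is nonnegative because $H$ is connected. Fix $0<\rho\le1$ with $w\rho^{k-1}\le\frac12$ for all rates $w$. On the complex disc $|x|\le\rho$, the function $N_w(1/x)\log(1-wx^{k-1})$ is analytic and $O(q^k)$. The coefficients of $h_q$ are at most $\exp O(q)$ in absolute value. Hence $\psi$ extends analytically to this disc, with $|\psi|\le\exp O(q^k)$.

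*Step 2: Markov's inequality.* By Cauchy's estimates, a Taylor polynomial $\pi$ of degree $m=O(q^k)$ satisfies $|\psi-\pi|\le1$ and $|\psi'-\pi'|\le1$ on $[0,\rho/2]$. Choose an admissible graph size $N=O(q^{2k})$ with $N\ge\max(4bm^2,2/\rho)$.

We have $|\pi(1/n)|\le2$ for all admissible $n\ge N$. Every point of $[0,1/N]$ is within $b/N^2$ of such a point $1/n$. With supremum norms on this interval, Markov's inequality for polynomials gives

$$\|\pi'\|\le2m^2N\|\pi\|\le2m^2N\Big(2+\frac b{N^2}\|\pi'\|\Big)\le4m^2N+\tfrac12\|\pi'\| .$$

So $\|\psi'\|\le8m^2N+1=O(q^{4k})$, which proves (3) for $n\ge N$. For $n<N$, the left side of (3) is at most $2\le2N/n$.

*Step 3: a smooth test function.* Take a smooth $\chi\ge0$ that equals $1$ on $[-\mu,-\varepsilon]$ and $0$ on $[0,\mu]$. Its Chebyshev coefficients $c_q$ decay faster than every power of $q$. On $T$, we have $\chi(M)=0$ almost surely. Summing (3) therefore gives

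$$\mathbb E\operatorname{tr}\chi(M)=O\Big(\sum_q|c_q|q^{4k}\Big)=O(1)\quad\text{on }G_n.\qquad∎$$

### 4.3 Locality of the Leading Eigenvectors

Even a single negative eigenvalue can change $\operatorname{opt}_n$ by a constant, because a feasible $X$ can have eigenvalues of order $n$. We show that this part of $X$ can be taken to be local. The argument combines three known ideas: regularization gives stability [4], symmetric functions of bounded influence are governed by small subgraphs [10], and among these subgraphs the trees dominate [17].

Put $\bar A_e:=\mathbf 1[e\in G_n]-p_e$. A *shape* is a finite graph $H$ with at most two ordered roots, in which all edges have positive rate and only roots may be isolated. Define

$$\kappa(H):=\#\{\text{non-root vertices}\}-(k-1)|E(H)|,$$
$$Z_H:=n^{-\kappa(H)/2}\sum_\varphi\bar A_\varphi,\qquad\bar A_\varphi:=\prod_{e\in H}\bar A_{\varphi(e)}.$$

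The sum runs over the label-preserving injections into $[n]$ that send the roots to prescribed vertices. Distinct monomials are orthogonal. Thus $\mathbb EZ_H^2$ tends to a positive constant if the root labels match, and omitting terms does not increase the second moment.

**Lemma 4.5.** *Let $H$ be a shape with two roots and at most $D$ edges. There are random vectors $g,h\in\mathbb R^n$ whose entries have bounded second moments, such that $g_i$ is a function of the type of $B_D(i)$ and*

$$\max_{i\ne j}\mathbb E|Z_H(i,j)-g_ih_j|\to0.$$

*Proof.* Let $H_1$ be the component of the first root, and let $H_2$ be the rest. Then

$$Z_H(i,j)=n^{-\kappa(H_1)/2}\sum_\varphi\bar A_\varphi\,Z_{H_2}^\varphi .$$

Here $\varphi$ embeds $H_1$, avoiding $j$ unless the second root lies in $H_1$. The sum $Z_{H_2}^\varphi$ uses only embeddings disjoint from the image of $\varphi$. The two factors in each term are independent, and $\mathbb E|\bar A_e|\le2p_e$. Hence

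$$\mathbb E|Z_H(i,j)|=O(n^{\kappa(H_1)/2}).$$

If $H_1$ contains both roots or is not a tree, then $\kappa(H_1)<0$, and we take $g=h=0$.

Otherwise $\kappa(H_1)=0$, and we put $h_j:=Z_{H_2}(j)$. Fix $\varphi$, and condition on the presence or absence of each edge of $\varphi(H_1)$. The difference $h_j-Z_{H_2}^\varphi$ is a normalized sum over the embeddings of $H_2$ that share $s\ge1$ vertices and $t\ge0$ edges with $\varphi(H_1)$. As $H_1$ is a tree, $s\ge(k-1)t+1$.

The unshared edges of such an embedding form a monomial, and each monomial arises from $O(1)$ embeddings. Sharing $s$ vertices reduces the number of embeddings by a factor of order $n^s$. Fixing $t$ edges raises the second moment of a term by a factor $O(n^{(k-1)t})$. By orthogonality, the conditional second moment of the difference is therefore $O(1/n)$. Since $\sum_\varphi\mathbb E|\bar A_\varphi|=O(1)$, it follows that

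$$\mathbb E\Big|Z_H(i,j)-h_j\sum_\varphi\bar A_\varphi\Big|\to0.$$

It remains to approximate $\sum_\varphi\bar A_\varphi$. Expanding its factors gives one term for each spanning subforest of $H_1$. If the subforest has $m$ components without the root, the term is a constant times $n^{-m}$ times its number of embeddings in $G_n$ that are rooted at $i$ and avoid $j$.

Embed the root component first. The count of the other components on the remaining vertices is independent of the edges just used, and (F2) applies to it. So the term differs by $o(1)$ in $L^1$ from a constant times the number of embeddings of the root component at $i$. This number depends only on $B_D(i)$. Let $g_i$ be the sum of these expressions. All variables involved have bounded fourth moments by (F2), so $\sum_\varphi\bar A_\varphi-g_i\to0$ in $L^2$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $P_D$ be the orthogonal projection on $\mathbb R^n$ that averages coordinates over vertices whose balls of radius $D$ have the same type.

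**Lemma 4.6.** *Fix $\delta>0$, and let $X$ be the maximizer of $F_n(X)-\delta\|X\|_F^2/n^2$ over $\mathcal E_n$. There is a constant $c_\delta$ such that, for every $D\ge1$,*

$$\limsup_n\frac1{n^2}\,\mathbb E\|(I-P_D)X\|_F^2\le\frac{c_\delta}D.$$

*Proof.* Write $W:=C+\Gamma/n$. For a potential edge $e$, let $W^\pm$ and $X^\pm$ be the cost matrices and maximizers with and without $e$. Adding the two optimality inequalities given by strong concavity yields

$$\frac{2\delta}{n}\|X^+-X^-\|_F^2\le\langle W^+-W^-,X^+-X^-\rangle\le2\sum_{u,v}|W^+_{uv}-W^-_{uv}|.$$

An entry of $W$ changes only if one of its indices is within a fixed distance of $e$, and the absolute row sums of $W$ are at most $L$. By (F2), $\mathbb E\|X^+-X^-\|_F^2=O(n/\delta)$.

Expand $X$ in the orthogonal monomials in the variables $\bar A_e$, and let $X^{=t}$ be its part of degree $t$. Since $\sum_ep_e=O(n)$,

$$\sum_tt\,\mathbb E\|X^{=t}\|_F^2=\sum_ep_e(1-p_e)\,\mathbb E\|X^+-X^-\|_F^2\le c_\delta n^2 .$$

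Consequently $\mathbb E\|X-X^{\le D}\|_F^2\le c_\delta n^2/D$.

The maximizer is unique, so it is equivariant under label-preserving permutations. For $i\ne j$ we can thus write

$$X^{\le D}_{ij}=\sum_H\alpha_HZ_H(i,j),$$

where $H$ ranges over the finitely many isomorphism classes of shapes with two roots and at most $D$ edges. The coefficients $\alpha_H$ are deterministic. They are bounded in $n$, because $|X_{ij}|\le1$ and the $Z_H(i,j)$ are orthogonal.

Let $Y:=(I-P_D)X$. Its entries are at most $2$ in absolute value. Every vector $g$ from Lemma 4.5 satisfies $P_Dg=g$, so $\langle Y,gh^\top\rangle=0$. Lemma 4.5 then gives $\mathbb E\langle Y,X^{\le D}\rangle=o(n^2)$, since the diagonal entries contribute only $O(n)$. Therefore

$$\mathbb E\|Y\|_F^2=\mathbb E\langle Y,X\rangle\le\big(\mathbb E\|Y\|_F^2\big)^{1/2}\,n\sqrt{c_\delta/D}+o(n^2),$$

which implies the claim. ∎

### 4.4 The Limiting Value

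**Theorem 4.7.** *For every local program, $\operatorname{opt}_n\to\Lambda$ in probability. Thus, for every $\varepsilon>0$, some local algorithm has objective at least $\operatorname{opt}_n-\varepsilon$ with high probability. If $C$ is tame, then $\Lambda$ is also the minimum of $\mathbb E\,y_o$ over all certificates.*

*Proof.* First let $C$ be tame, and let $y$ be any certificate. We show that

$$\limsup_n\mathbb E\operatorname{opt}_n\le\mathbb E\,y_o.\tag{4}$$

Fix $\varepsilon>0$. Take $y'$ and $M$ from Lemma 4.3, and let $\nu$ be the number of eigenvalues of $M$ on $G_n$ below $-\varepsilon$. Let $X$ be the maximizer of Lemma 4.6 with $\delta=\varepsilon$. Put $Q:=\operatorname{diag}(y')-C-\Gamma/n$, whose norm is bounded by a constant $L'$. The regularizer lies between $0$ and $\varepsilon$ on $\mathcal E_n$, so

$$\operatorname{opt}_n\le F_n(X)+\varepsilon=\frac1n\sum_iy'_i-\frac1n\langle Q,X\rangle+\varepsilon.\tag{5}$$

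Split the spectral decomposition of $X$ as $X_1+X_2$, where $X_1$ carries the eigenvalues above $\theta n$. Both parts are positive semidefinite, and their entries are at most $1$ in absolute value.

*Small eigenvalues.* We have $\operatorname{tr}X_2\le n$ and $\|X_2\|\le\theta n$, and hence $\|X_2\|_F\le n\sqrt\theta$. It follows that

$$\frac1n\langle Q,X_2\rangle\ge-\varepsilon-\|M\|\,\nu\theta-\frac1n\sum_{u,v}\big|M_{uv}-(\operatorname{diag}(y')-C)_{uv}\big|-L\sqrt\theta .$$

By Lemma 4.4, $\mathbb E\nu$ is bounded. We can therefore fix $\theta>0$ so small that $\liminf_n\frac1n\mathbb E\langle Q,X_2\rangle\ge-3\varepsilon$.

*Large eigenvalues.* Let $U:=X_1^{1/2}$, whose rows have norm at most $1$. It equals $X$ times a matrix of norm at most $(\theta n)^{-1/2}$. Hence $\|(I-P_D)U\|_F\le\|(I-P_D)X\|_F/\sqrt{\theta n}$, and

$$\frac1n\big|\langle Q,\,X_1-P_DUU^\top P_D\rangle\big|\le\frac{2L'}{n\sqrt\theta}\,\|(I-P_D)X\|_F .$$

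By Lemma 4.6, we can fix $D$ such that the expectation of the right side is at most $\varepsilon$ for large $n$.

Row $i$ of $P_DU$ is a vector $f_i$ of norm at most $1$ that depends on $i$ only through the type of $B_D(i)$. Extend $f$ by zero to the types that do not occur. Although $f$ is random, the convergence in (F1) is in total variation, so it is uniform over all such $f$. Up to an error that tends to zero in expectation, $\frac1n\langle Q,P_DUU^\top P_D\rangle$ thus equals

$$\mathbb E\,y'_o|f_o|^2-\mathbb E\sum_vC_{ov}\langle f_o,f_v\rangle-\mathbb E\,\Gamma_{oo'}\langle f_o,f_{o'}\rangle,$$

where the expectations are over the trees and $f$ is held fixed. By (C2), applied to each coordinate of $f$, this is at least $-\mathbb E|y_o-y'_o|\ge-\varepsilon$. Hence $\liminf_n\frac1n\mathbb E\langle Q,X_1\rangle\ge-2\varepsilon$.

Inserting both bounds into (5) gives $\limsup_n\mathbb E\operatorname{opt}_n\le\mathbb E\,y_o+7\varepsilon$, which proves (4).

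By (2) and (4), every certificate has $\mathbb E\,y_o\ge\Lambda$, and Lemma 4.2 provides one with equality. So $\limsup_n\mathbb E\operatorname{opt}_n\le\Lambda$. Together with (2) and $|\operatorname{opt}_n|\le L$, this gives convergence in probability.

For general $C$, zero the rows and columns of the vertices that are not $(r,s)$-small. Uniformly on $\mathcal E_n$, this changes $F_n$ by

$$O\Big(\frac1n\sum_u\deg(u)\,\mathbf 1[u\text{ is not }(r,s)\text{-small}]\Big).$$

By (F2), the expectation of this error tends to zero as $s\to\infty$, uniformly in $n$. The same estimate holds for $\operatorname{val}(\xi)$, uniformly in $\xi$. The general case follows. ∎

## 5 Applications

### 5.1 Cuts and Graph Neural Networks

**Corollary 5.1.** *Fix $d>0$. On $G(n,d/n)$, the value of (1) converges in probability, and so does the value $\max_{X\in\mathcal E_n}\frac1n\langle-A,X\rangle$ of the maximum-cut relaxation. For either program and every $\varepsilon>0$, there is a message-passing GNN with i.i.d. random input features whose normalized outputs are $\varepsilon$-optimal with high probability. Its depth, width and weights do not depend on $n$.*

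*Proof.* Theorem 4.7 gives convergence and a local algorithm $\xi$, of some radius $r$, whose value is within $\varepsilon/2$ of the limit.

Finitely many trees account for all but an arbitrarily small part of the law of $B_r(o)$. Their seeded versions, up to isomorphism, form a compact space. GNNs with $r$ layers and sum aggregation separate its points, because they simulate color refinement [21] and color refinement identifies rooted trees. With a multilayer perceptron as readout, they approximate all continuous functions on this space by the Stone–Weierstrass theorem. They therefore approximate $\xi_o$ in probability, and so do their normalized outputs. Finally, $\operatorname{val}$ is continuous under convergence in probability, by (F3) and dominated convergence. ∎

With $b>1$, Theorem 4.7 shows that these SDP values also converge in every sparse stochastic block model with equal blocks. The algorithms that define $\Lambda$ may then read the block labels. In that case the theorem describes the limit, but it does not give a method for recovering hidden labels.

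### 5.2 Random Constraint Satisfaction Problems

Fix a predicate $P:\{\pm1\}^k\to[0,1]$ and a density $\alpha>0$. A *clause* $a$ consists of ordered distinct variables $u_1,\dots,u_k$ and signs $\sigma_1,\dots,\sigma_k$. Each clause is present independently with probability $\alpha2^{-k}n^{1-k}$. This is a case of Definition 2.1.

Given unit vectors $\xi_u$ and a reference unit vector $\omega$, the *moments* of the clause are

$$z_a:=\Big(\big(\sigma_i\langle\xi_{u_i},\omega\rangle\big)_i,\ \big(\sigma_i\sigma_j\langle\xi_{u_i},\xi_{u_j}\rangle\big)_{i<j}\Big).$$

Let $\Pi$ be the polytope of first and mixed second moments of distributions on $\{\pm1\}^k$. For $z\in\Pi$, let $\Phi(z)$ be the largest expectation of $P$ under a distribution with moments $z$. The *basic SDP* [20] maximizes $\frac1n\sum_a\Phi(z_a)$ subject to $z_a\in\Pi$ for all $a$. In this subsection, a local algorithm also specifies a fixed vector $\omega$.

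**Theorem 5.2.** *For every $P$ and $\alpha$, the value of the basic SDP converges in probability. For every $\varepsilon>0$, there is a local algorithm whose output is always feasible and is $\varepsilon$-optimal with high probability.*

*Proof.* Write $\mathbb E_*:=\frac1k\mathbb E\sum_{a\ni o}$. This is a measure of total mass $\alpha$ on trees with a marked clause.

The function $\Phi$ is the restriction to $\Pi$ of a minimum $\tilde\Phi$ of finitely many affine functions. Distributions of full support give interior points of $\Pi$, so $0$ is an interior point. Let $\gamma$ be the gauge of $\Pi$, which is a maximum of finitely many linear functions. For $\beta>0$, put

$$\Psi:=\min\big(\tilde\Phi,\ 1-\beta(\gamma-1)\big)=\min_t\ell_t,\qquad S:=\sup_\xi\mathbb E_*\Psi(z_a),$$

where the $\ell_t$ are finitely many affine functions. Then $\Psi=\Phi$ on $\Pi$, and $\Psi\le1-\beta(\gamma-1)_+$ everywhere. The constant algorithm $\xi_u=\omega$ shows that $S\ge0$.

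*Upper bound.* Let $\lambda$ assign a probability vector $(\lambda_t(a))_t$ to each tree with a marked clause, and put

$$S(\lambda):=\sup_\xi\mathbb E_*\sum_t\lambda_t(a)\,\ell_t(z_a).$$

Suppose first that $\lambda$ depends on a bounded neighborhood of $a$. For every feasible solution,

$$\sum_a\Phi(z_a)\le\sum_{a,t}\lambda_t(a)\ell_t(z_a)=c_n+\langle C,X\rangle+\sum_uh_u\langle\xi_u,\omega\rangle .$$

Here $X$ is the Gram matrix of the vectors $\xi_u$, the ratio $c_n/n$ converges in probability, and $C$ is a local matrix with zero diagonal. The coefficient $h_u=O(\deg u)$ depends on a ball around $u$. By (F2), we may truncate $h$ to a bounded function at arbitrarily small cost.

Let $\iota_u$ indicate that $u$ is isolated, and set

$$\Gamma_{uv}:=\frac{h_u\iota_v+\iota_uh_v}{2\,\mathbb E\iota_o}.$$

Assigning $\omega$ to all isolated variables turns the normalized sum over $u$ into the $\Gamma$-term of $F_n$, up to $o(1)$. Conversely, the $\Gamma$-term of a local algorithm is at most $|\mathbb E\,h_o\xi_o|$, which equals $\mathbb E\,h_o\langle\xi_o,\omega\rangle$ for a suitable $\omega$. Theorem 4.7 thus bounds the basic SDP by $S(\lambda)+o(1)$ in probability.

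The function $S(\lambda)$ is continuous in $L^1$, and local weights are dense. So the same bound holds for every measurable $\lambda$. Concatenating outputs shows that the functions $\mathbb E[z_a\mid T]$ produced by local algorithms form a convex set. The minimax theorem gives

$$\min_\lambda S(\lambda)=\sup_\xi\mathbb E_*\Psi\big(\mathbb E[z_a\mid T]\big)\le S.$$

The inequality holds because concatenating many independent copies of an algorithm makes $z_a$ converge to $\mathbb E[z_a\mid T]$. Hence the basic SDP is at most $S+o(1)$ in probability, for every $\beta$.

*A feasible algorithm.* Fix $\varepsilon>0$, and take $\xi$ with $\mathbb E_*\Psi(z_a)\ge S-\varepsilon$. Replace $\omega$ by $(\omega,0)$ and $\xi_u$ by $(\rho\xi_u,\sqrt{1-\rho^2}\,\zeta_u)$, where the $\zeta_u$ are independent uniform unit vectors. Choose $\rho<1$, independently of $\beta$ and $\xi$, such that this changes every $\tilde\Phi(z_a)$ by at most $\varepsilon$.

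As the dimension of the $\zeta_u$ grows, the new moments converge to $N_\rho z_a$, where $N_\rho$ multiplies first moments by $\rho$ and second moments by $\rho^2$. This map corresponds to independent sign noise, so it sends $\Pi$ into its interior. It does the same for $(1+\eta)\Pi$, for some $\eta=\eta(\rho)>0$.

The clauses with $\gamma(z_a)>1+\eta$ have measure at most $(\alpha+\varepsilon)/(\beta\eta)$. Taking first $\beta$ and then the dimension large therefore makes the measure of the infeasible clauses arbitrarily small.

Finally, let every variable of an infeasible clause output the reference vector. This amounts to fixing that variable to $+1$. Infeasible clauses become feasible, and feasible clauses stay feasible. Since degrees have bounded second moment, the affected clauses have measure at most $\varepsilon$ once that of the infeasible ones is small enough. The resulting local algorithm is always feasible and has value at least $S-(\alpha+2)\varepsilon$.

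Thus the basic SDP converges to the supremum of the values of always-feasible local algorithms. ∎

## 6 Conclusion

We showed that local algorithms are asymptotically optimal for the standard semidefinite relaxations on sparse random graphs and random Boolean constraint satisfaction problems. For bisection, this replaces the ratio $8/9$ by $1-\varepsilon$ and identifies the limiting value with an optimization problem on the Galton–Watson tree.

Two questions remain. First, the minimax argument gives no explicit bound on the radius or the dimension in terms of $\varepsilon$. Second, we proved that suitable GNN weights exist, and it is open whether gradient-based training finds them.
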